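# Active comparison of ranking functions under Expected Reciprocal Rank in near-optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract** Two ranking functions can be compared on a small labeling budget by drawing test queries from a cost-optimal distribution. For Expected Reciprocal Rank, the algorithm of Sawade et al. (2013) computes this distribution in time quadratic in the number $n$ of results per query. We determine the complexity of the problem to within a factor of $\log n/\log\log n$. The exact distribution can be computed with $O(n\log n)$ operations per query. Every exact algebraic algorithm needs $\Omega(n\log\log n)$ operations, and the underlying mixed moment has monotone complexity $\Theta(n\log n)$. By contrast, deterministic linear time suffices to obtain every sampling weight with relative error $O(\log n/\sqrt n)$, which is within a factor $1+O(\log^2 n/n)$ of optimal labeling efficiency. Linear preprocessing also suffices for drawing queries from the exact distribution.

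**Keywords** Information retrieval · Ranking · Active evaluation · Algebraic complexity

## 1 Introduction

This paper studies how much computation is needed to select test queries optimally when two ranking functions are compared by Expected Reciprocal Rank (ERR) (Chapelle et al. 2009). Relevance labels are expensive, so it pays to concentrate them on queries that are cheap to label and likely to reveal a difference. Finding these queries requires a pass over a large unlabeled pool, in which each query may return thousands of items.

Sawade et al. (2013) derived the cost-optimal sampling distributions for evaluating one ranking function and for comparing two, under both Discounted Cumulative Gain (DCG) and ERR. Their central computational result, Theorem 3 of that paper, is that all four distributions can be computed in polynomial time. Three of their bounds are linear in the input size. The fourth, for comparison under ERR, is

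$$O\Big(|\mathcal Y|\,|D|\max_x |\mathbf r_1(x)|\cdot|\mathbf r_2(x)|\Big),$$

where $\mathcal Y$ is the set of relevance grades, $D$ is the pool, and $\mathbf r_1(x),\mathbf r_2(x)$ are the result lists. We know of no later improvement of this bound.

For lists of $n$ items, we replace the per-query cost $O(|\mathcal Y|n^2)$ by the following bounds.

| Task | Upper bound | Lower bound |
|---|---|---|
| Exact distribution | $O(\lvert\mathcal Y\rvert n+n\log n)$ | $\Omega(n\log\log n)$ |
| Mixed moment of the two rankings, using only sums and products | $O(n\log n)$ | $\Omega(n\log n)$ |
| Weights with relative error $\varepsilon\ge \log n/\sqrt n$ | $O(\lvert\mathcal Y\rvert n)$ | |

The last upper bound is the size of the input. The first lower bound is unconditional, and allows subtraction, division, square roots, branching and arbitrary real constants. Exact comparison under ERR is therefore strictly harder than the other three cases. The exact algorithm also adapts to the similarity of the rankings. It runs in linear time when they order their common items alike, as in the index updates simulated by Sawade et al.

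Section 2 fixes the setting. Section 3 presents the algorithms, and Sect. 4 the lower bounds. Section 5 reviews earlier work and the origin of the techniques we use, and Sect. 6 concludes. All lemmata are proved in the Appendix.

## 2 Problem setting

Each query $x\in D$ has a labeling cost $\lambda(x)>0$ and two nonempty lists $\mathbf r_1(x),\mathbf r_2(x)$, neither of which repeats an item. Item $z$ has a label $y_z$ in a finite set $\mathcal Y$ with minimum $0$ and maximum $y_{\max}>0$. Given $x$, the labels are independent with known model probabilities $p(y_z|x,z;\theta)$. All expectations refer to this model. The ERR of a list $\mathbf r$ is

$$L(\mathbf r,\mathbf y)=\sum_{i=1}^{|\mathbf r|}\frac1i\,\ell(y_{r_i})\prod_{l<i}\big(1-\ell(y_{r_l})\big),\qquad \ell(y)=\frac{2^y-1}{2^{y_{\max}}}.$$

Let $\delta=L(\mathbf r_1(x),\mathbf y)-L(\mathbf r_2(x),\mathbf y)$, and let $\Delta$ be the average of $\mathbb E[\delta|x]$ over the pool. The optimal distribution (Sawade et al. 2013, Corollary 1) is

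$$q^*(x)\propto\sqrt{w(x)/\lambda(x)},\qquad w(x)=\operatorname{Var}[\delta|x]+\big(\mathbb E[\delta|x]-\Delta\big)^2.\tag{1}$$

We assume that $w$ is not identically zero. The distribution $q^*$ minimizes

$$\mathcal G[q]=\Big(\sum_{x:\,w(x)>0}\frac{w(x)}{q(x)}\Big)\Big(\sum_x\lambda(x)q(x)\Big).$$

Under the model, $\mathcal G[q]$ is proportional to the asymptotic squared error of the importance-weighted estimate of $\Delta$ at a given budget.

As in the earlier analysis, operations on real numbers have unit cost, and the position of an item in a list can be looked up in constant time. Let $n_x$ be the number of distinct items in the two lists. Let $K_x$ be the number of pairs of common items that the lists order differently.

Fix a query and drop $x$ from the notation. The lists have lengths $n_1,n_2$. The sets $A_i$ and $B_j$ contain the first $i$ items of $\mathbf r_1$ and the first $j$ items of $\mathbf r_2$. Put

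$$X_z=1-\ell(y_z)\in(0,1],\qquad \mu_z=\mathbb E[X_z],\qquad \nu_z=\mathbb E[X_z^2].$$

These moments take time $O(|\mathcal Y|n)$ to compute. For any quantity indexed by items we abbreviate products as in $X(S)=\prod_{z\in S}X_z$.

Let $a_i=\frac1i-\frac1{i+1}$ for $i<n_1$ and $a_{n_1}=1/n_1$, and define $b_j$ likewise for $\mathbf r_2$. Summation by parts gives

$$F_1:=1-L(\mathbf r_1,\mathbf y)=\sum_i a_iX(A_i),\qquad F_2:=1-L(\mathbf r_2,\mathbf y)=\sum_j b_jX(B_j).\tag{2}$$

If items are numbered along $\mathbf r_1$, then $F_1=X_1(a_1+X_2(a_2+\cdots))$. Each factor is independent of the bracket that follows it. One backward pass therefore yields $\mathbb E[F_1]$ and $\mathbb E[F_1^2]$ in $O(n)$ operations, and the same holds for $F_2$. Since $\delta=F_2-F_1$, computing $V=\operatorname{Var}[\delta]$ is equivalent, up to $O(n)$ operations, to computing the *mixed moment*

$$C=\mathbb E[F_1F_2]=\sum_{i,j}a_ib_j\,\nu(A_i\cap B_j)\,\mu(A_i\triangle B_j).\tag{3}$$

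A *monotone circuit* for $C$ computes this polynomial from the variables $\mu_z,\nu_z$ and positive constants by binary additions and multiplications. It models dynamic programming with sums and products.

## 3 Fast computation of the sampling distribution

The following two theorems give the exact and the approximate algorithm.

**Theorem 1** (Exact computation) *The weights $w(x)$ and the distribution $q^*$ can be computed in time*

$$O\Big(\sum_{x\in D}\big(|\mathcal Y|n_x+n_x\log(2+K_x/n_x)\big)\Big).$$

*For each query, $C$ has a monotone circuit with $O(n\log(2+K/n))$ gates, which is $O(n\log n)$.*

**Theorem 2** (Linear-time approximation) *For $0<\varepsilon\le\frac12$, a deterministic algorithm computes weights $\tilde w$ with $|\tilde w(x)-w(x)|\le\varepsilon w(x)$ for all $x\in D$ in time*

$$O\Big(\sum_{x\in D}\big(|\mathcal Y|n_x+\varepsilon^{-2}\log^2(n_x/\varepsilon)\big)\Big).$$

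Theorem 2 places no lower bound on variances or label probabilities. It cannot be obtained by approximating $C$, because $V$ may be arbitrarily small compared with $C$. We instead write $V$ as a sum of nonnegative terms. Define

$$\rho_z=\frac{\nu_z}{\mu_z^2}-1,\qquad \pi_z=\frac{\rho_z}{1+\rho_z},\qquad t_z=\sum_{i:\,z\in A_i}a_i\mu(A_i),\qquad u_z=\sum_{j:\,z\in B_j}b_j\mu(B_j).$$

Identify the items of $\mathbf r_1$ with their positions, so that $t_1>\dots>t_{n_1}>t_{n_1+1}:=0$. Let $\prec$ order these positions by increasing $u$. It lists the items absent from $\mathbf r_2$ first, in any order, and then the others in the reverse order of $\mathbf r_2$, so no sorting is needed. With $(v)_+=\max(v,0)$, set

$$G_i=\prod_{l\le i}(1+\rho_l),\qquad Q_{ik}=\prod_{l\le i,\ l\prec k}(1-\pi_l),\qquad \varphi_i(u)=(t_i-u)_+^2-(t_{i+1}-u)_+^2\ge0 .$$

The proof of Theorem 2 uses two lemmata.

**Lemma 1** (Variance decomposition) *We have $V=V_++V_-$, where*

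$$V_+=\sum_{S\neq\emptyset}\rho(S)\Big(\min_{z\in S}t_z-\min_{z\in S}u_z\Big)_+^2\tag{4}$$

*and $V_-$ is the same expression with the lists exchanged. Moreover,*

$$V_+=\sum_{i=1}^{n_1}V_i,\qquad V_i=G_i\sum_{k\le i}\pi_kQ_{ik}\varphi_i(u_k).\tag{5}$$

Call position $k$ *displaced* if $u_k<t_{k+1}$. Its *mass* is $\omega_k=\pi_k$ if it is displaced, and $\omega_k=0$ otherwise. Let $W_i=\sum_{k\le i}\omega_k$. The next lemma shows that a prefix of logarithmic mass accounts for almost all of $V_+$, although this prefix may contain all the items.

**Lemma 2** (Truncation by mass) *Let $0<\gamma<1$ and $\tau=2+\lceil\log_2(4n^4/\gamma)\rceil$. Let $I$ be the first index with $W_I\ge\tau$, or $I=n_1$ if there is none. Then $W_I\le\tau+1$ and $\sum_{i>I}V_i\le\gamma V_+$.*

*Proof of Theorem 1* By Sect. 2 it suffices to compute $C=\sum_i a_i\,\mathbb E[X(A_i)F_2]$. For the item $z$ at position $j$ of $\mathbf r_2$, let

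$$T_j^{(i)}=\begin{pmatrix}\nu_z&\nu_zb_j\\0&\mu_z\end{pmatrix}\ \text{ if }z\in A_i,\qquad T_j^{(i)}=\begin{pmatrix}\mu_z&\mu_zb_j\\0&1\end{pmatrix}\ \text{ otherwise.}$$

The upper right entry of $T_1^{(i)}\cdots T_{n_2}^{(i)}$ is a sum over $j$. Its $j$th term is $b_j$ times the upper diagonal entries up to position $j$, times the lower diagonal entries after $j$. By independence,

$$\mathbb E[X(A_i)F_2]=\mu(A_i\setminus B_{n_2})\,\big(T_1^{(i)}\cdots T_{n_2}^{(i)}\big)_{12}.$$

Start with $A_0=\emptyset$. Increasing $i$ by one either multiplies the scalar prefactor by one number or changes one matrix.

Matrices of items absent from $\mathbf r_1$ never change, so we multiply each maximal run of them into a single factor. We store the remaining sequence of factors in a splay tree. Each node keeps the ordered product of its subtree, which is repaired after a rotation with $O(1)$ additions and multiplications. To change a factor, we splay it to the root and update the root.

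The dynamic finger theorem (Cole 2000) states that a splay tree on at most $n$ nodes performs a sequence of accesses in time $O(n+\sum_s\log(2+d_s))$. Here $d_s$ is the distance in rank between consecutive accessed nodes.

Suppose there are $m$ common items, and the $s$th of them in $\mathbf r_1$ is the $\sigma(s)$th of them in $\mathbf r_2$. This item belongs to at least $|\sigma(s)-s|$ discordant pairs, so $\sum_s|\sigma(s)-s|\le2K$. As $d_s\le2|\sigma(s+1)-\sigma(s)|$, we get $\sum_sd_s\le2m+8K$. By concavity of the logarithm, the total time is $O(n\log(2+K/n))$.

The sequence of operations depends only on the lists and uses only sums and products, so it forms a monotone circuit. $\square$

*Proof of Theorem 2* The second term of $w(x)$ in Eq. (1) is nonnegative and can be computed exactly in linear time. By symmetry, it suffices to approximate $V_+$ with relative error $\varepsilon$. Apply Lemma 2 with $\gamma=\varepsilon/4$ and keep only the positions $1,\dots,I$.

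*Reduction to displaced positions.* Let $Q'_{ik}=\prod_{l\le i,\,l\prec k}(1-\omega_l)$. A nonzero term of Eq. (5) has $u_k<t_i$. In that case every $l<i$ with $l\prec k$ satisfies $u_l\le u_k<t_i\le t_{l+1}$, and is displaced. Hence $Q_{ik}=\chi_{ik}Q'_{ik}$, where $\chi_{ik}=1-\pi_i$ if $i\prec k$ and $i$ is not displaced, and $\chi_{ik}=1$ otherwise.

Pairs $k\le i$ with $u_k<t_i$ are of two kinds.

- *Inner pairs* have $u_k<t_{i+1}$. Here $i\prec k$ implies that $i$ is displaced, so $\chi_{ik}=1$. Also $\varphi_i(u_k)=(t_i-t_{i+1})(t_i+t_{i+1}-2u_k)$.
- *Boundary pairs* have $t_{i+1}\le u_k<t_i$. There is at most one for each $k$. Merging the sorted sequences $t$ and $u$ finds all of them in time $O(n)$.

*Coarsening.* Scan the positions in decreasing order, closing a *row block* as soon as its mass exceeds $\gamma$. Form *column blocks* in the same way, scanning in increasing $\prec$-order. Each partition has at most $\beta=1+(\tau+1)/\gamma$ blocks. A row block without its smallest position has mass at most $\gamma$, and so does a column block without its $\prec$-largest position.

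For a row block $R$ and a column block $J$, let $\bar Q(R,J)$ be the product of $1-\omega_l$ over all $l\le\min R$ that lie in column blocks before $J$. If $i\in R$ and $k\in J$, then $Q'_{ik}$ contains all these factors. Each further factor has $\min R<l\le i$, or has $l\in J$ and $l\prec k$. These positions have total mass at most $2\gamma$, so

$$(1-2\gamma)\,\bar Q(R,J)\le Q'_{ik}\le\bar Q(R,J).$$

Let $\tilde V_+$ be the sum (5), restricted to $i\le I$, with $Q_{ik}$ replaced by $\chi_{ik}\bar Q(R,J)$. All terms are nonnegative. Therefore $(1-\gamma)V_+\le\tilde V_+\le V_+/(1-2\gamma)$, which gives the required accuracy.

*Evaluation.* Sweep $i$ from $1$ to $I$, and call $k$ active while $(i,k)$ is an inner pair. For every column block, maintain the product of $1-\omega_l$ over its positions $l\le i$, and the sums of $\pi_k$ and $\pi_ku_k$ over its active positions. For the current row block $R$, also maintain

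$$\Sigma_0=\sum_J\bar Q(R,J)\sum_{k\in J\text{ active}}\pi_k,\qquad \Sigma_1=\sum_J\bar Q(R,J)\sum_{k\in J\text{ active}}\pi_ku_k .$$

At the first position of a row block, recompute all $\bar Q(R,J)$ as prefix products, and then $\Sigma_0$ and $\Sigma_1$. This takes time $O(\beta)$. A displaced position $k$ becomes active at $i=k$ and inactive at its boundary pair, and each of these events costs $O(1)$. No other position is ever active.

The inner pairs of row $i$ together contribute

$$G_i\,(t_i-t_{i+1})\big((t_i+t_{i+1})\Sigma_0-2\Sigma_1\big).$$

Boundary pairs are added one at a time. The total time is $O(n+\beta^2)$, and $\beta=O(\varepsilon^{-1}\log(n/\varepsilon))$. $\square$

The two theorems have the following consequences for sampling.

**Corollary 1** (Sampling after linear preprocessing) *Let $n=\max_xn_x\ge2$. After deterministic preprocessing in time $O(|\mathcal Y||D|n)$:*

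*(a) a distribution $\tilde q$ is available with $\mathcal G[\tilde q]\le\big(1+\frac{\ln^2n}{2n}\big)\mathcal G[q^*]$;*

*(b) independent queries can be drawn exactly from $q^*$, together with their exact weights $w(x)$, in expected time $O(n\log n+\log|D|)$ each.*

*Proof* Apply Theorem 2 with $\varepsilon=\min\{\frac12,\ln n/\sqrt n\}$, and let $\tilde q\propto\sqrt{\tilde w/\lambda}$. Let $Z=\sqrt{\tilde w(x)/w(x)}$, where $x$ is drawn with probability proportional to $\sqrt{w(x)\lambda(x)}$. Substitution gives $\mathcal G[\tilde q]/\mathcal G[q^*]=\mathbb E[Z]\,\mathbb E[1/Z]$. For $Z\in[a,b]$, Kantorovich's inequality bounds this product by $(a+b)^2/(4ab)$. Here that bound equals

$$\frac12+\frac1{2\sqrt{1-\varepsilon^2}}\le1+\frac{\varepsilon^2}2,$$

which proves (a).

For (b), use Algorithm 1. Its acceptance probability lies in $[1/\sqrt3,1]$. One round returns $x$ with probability proportional to $\sqrt{w(x)/\lambda(x)}$. $\square$

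> **Algorithm 1** Drawing a query from $q^*$
>
> **input** Weights $\tilde w$, cumulative sums of $\tilde q$, the moments $\mu_z,\nu_z$, and $\Delta$.
> 1. Draw $x\sim\tilde q$ by binary search.
> 2. Compute $w(x)$ for this query alone (Theorem 1).
> 3. Accept $x$ with probability $\sqrt{w(x)/(2\tilde w(x))}$; otherwise return to step 1.
>
> **output** $x$ and $w(x)$.

The estimator of Sawade et al. (2013, Eq. (6)) is self-normalized, so it does not need the normalizing constant of $q^*$. Their procedure can thus be run without approximation in expected time $O(|\mathcal Y||D|n)$, provided that at most $|D|/\log(n|D|)$ queries are drawn.

## 4 Lower bounds

An *algebraic algorithm* is a computation tree that uses real constants, the operations $+,-,\times,/,\sqrt{\ }$, and sign tests (Ben-Or 1983). Its inputs are the label probabilities, and its cost is its depth. The tree may depend arbitrarily on the lists, so preprocessing of the rankings is free.

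**Theorem 3** (Complexity of exact computation) *There are constants $c,\kappa_0>0$ with the following property. Whenever $\kappa_0\le\kappa\le n$, there are two rankings of the same $n$ items with $K\le\kappa n$ that satisfy (a), and two such rankings that satisfy (b).*

*(a) Every algebraic algorithm that computes $V$ has cost at least $c\,n\log\log\kappa$. The same bound holds for computing $q^*$ on a pool that consists of this query and one query with identical lists, both of unit cost. Two relevance grades suffice.*

*(b) Every monotone circuit for $C$ has at least $c\,n\log\kappa$ gates.*

Taking $\kappa=n$ gives the lower bounds of Sect. 1. Part (b) shows that the monotone circuits of Theorem 1 are also optimal in their dependence on $K$.

Both parts use one construction. Take $N$ *data points* and $N$ *probes* in the plane, no two of which share a coordinate. A data point gives one item, and a probe $k$ gives four items $k_1,\dots,k_4$.

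- The list $\mathbf r_1$ follows the first coordinate and writes probe $k$ as $(k_1,k_2,k_3,k_4)$.
- The list $\mathbf r_2$ follows the second coordinate and writes probe $k$ as $(k_3,k_2,k_1,k_4)$.

Both lists are then padded to length $n$ by appending the same items in the same order. The *dominance matrix* has $M_{kz}=1$ if data point $z$ is smaller than probe $k$ in both coordinates, and $M_{kz}=0$ otherwise.

Our data points come from the van der Corput set

$$P_h=\big\{2^{-h}\big(z+\tfrac12,\ \bar z+\tfrac12\big):0\le z<2^h\big\},$$

where $\bar z$ is $z$ with its $h$ binary digits reversed.

We need four lemmata. The first is a version of the determinant bound of Chazelle (1997).

**Lemma 3** (Dominance determinant) *For the data points $P_h$ and $N=2^h$, there are $N$ probes in the open unit square with $|\det M|\ge\big((h+1)/(16e^5)\big)^{N/2}$.*

For part (a), item $z$ has label $y_{\max}$ with probability $s_z$ and label $0$ otherwise. Padding items have $s_z=0$. With $\eta=1-2^{-y_{\max}}$, we have $\mu_z=1-\eta s_z$ and $\nu_z/\mu_z^2=f(s_z)$, where

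$$f(s)=\frac{1-(2\eta-\eta^2)s}{(1-\eta s)^2}.$$

The moment $C$ is a polynomial in the probabilities $\mathbf s'$ of the data items and $\mathbf s''$ of the probe items. Let $U_k$ and $U'_k$ be the products of $X_z$ over the data items that precede probe $k$ in $\mathbf r_1$ and $\mathbf r_2$, respectively.

**Lemma 4** (Probe derivatives) *There are real constants $c_{km}$ such that the rational functions*

$$\Phi_k(\mathbf s',\mathbf s'')=\frac1{\mathbb E[U_k]\,\mathbb E[U'_k]}\sum_{m=1}^4c_{km}\frac{\partial C}{\partial s_{k_m}}$$

*satisfy $\Phi_k(\mathbf s',\mathbf 0)=\prod_zf(s_z)^{M_{kz}}$.*

The third lemma is the degree bound of Strassen (1973), in a form that allows square roots.

**Lemma 5** (Degree bound) *Suppose a straight-line program with $S$ operations $+,-,\times,/,\sqrt{\ }$ computes a rational map $\Psi$ with $N$ components on an open ball in $\mathbb R^N$. Suppose its divisors are nonzero and its radicands positive there. Then every system $\Psi=\mathbf v$ has at most $2^S$ isolated complex solutions in the domain of $\Psi$.*

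**Lemma 6** (Removal of additions) *Suppose a monotone circuit with $S$ gates computes a polynomial with $N\ge2$ monomials whose exponent vectors are linearly independent. Then all these monomials can be computed from the variables with at most $S+N$ multiplications.*

*Proof of Theorem 3* Let $h$ be the largest integer with $5\cdot2^h\le\kappa$. In each part we choose $2^h$ probes for $P_h$. We then take $\lfloor n/(5\cdot2^h)\rfloor$ copies of this configuration, translated by $(0,0),(1,1),\dots$. The total number $N$ of data points satisfies $n/10\le N\le n/5$. Discordant pairs occur only within a copy, so $K\le\kappa n$.

*Part (a).* Choose the probes of Lemma 3. The matrix $M$ is block triangular, so the bound of that lemma also holds for the whole configuration.

We first count solutions. On $(\mathbb C\setminus\{0\})^N$, the map $\mathbf g\mapsto(\prod_zg_z^{M_{kz}})_k$ is a group homomorphism whose Jacobian is everywhere invertible. By the Smith normal form, its kernel has $|\det M|$ elements. The function $f$ is rational and not constant, so it attains all but finitely many complex values at a point where $f'\ne0$. Choose a coset of the kernel in which no coordinate is an exceptional value, and let $\mathbf v$ be its image.

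By Lemma 4, the system $\Phi(\cdot,\mathbf 0)=\mathbf v$ then has at least $|\det M|$ solutions with invertible Jacobian. The implicit function theorem gives an $\varepsilon_0\in(0,1)$ such that

$$\Phi(\cdot,\mathbf s'')=\mathbf v\ \text{ has at least }|\det M|\text{ isolated solutions for every }\mathbf s''\in(0,\varepsilon_0)^{4N}.\tag{6}$$

Now consider an algorithm of cost $T$. The polynomial $\mathbb E[\delta]$ is not zero: the item $k_1$ has different positions in the two lists, so the coefficient of $s_{k_1}$ does not vanish. Remove its zero set from the box $(0,1)^N\times(0,\varepsilon_0)^{4N}$. The paths of the tree divide the remaining open set into finitely many semialgebraic sets, one of which contains an open ball.

On this ball the algorithm is a straight-line program with nonzero divisors. We treat its square roots in order. If a radicand vanishes on the whole ball, we replace the root by $0$. Otherwise we shrink the ball so that the radicand is positive.

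If the algorithm outputs $q^*$ for the pool $\{x,x'\}$, where $x'$ has identical lists, then $\Delta=\mathbb E[\delta|x]/2$ and

$$V=\Delta^2\big(q^*(x)^2/q^*(x')^2-1\big).$$

For either output, Sect. 2 therefore gives a program of length $T+O(n)$ that computes $C$ on the ball.

By Baur and Strassen (1983), a program of length $S$ for a function yields a program of length $O(S)$ for its gradient. This construction applies the chain rule backwards through the program. It extends to a gate $g=\sqrt a$ with $a>0$, whose derivative is $1/(2g)$. All $\mathbb E[U_k]$ and $\mathbb E[U'_k]$ are prefix products, so $\Phi$ can be computed on the ball with $O(T+n)$ operations.

Fix $\mathbf s''$ at its value at the center of the ball. Lemma 5 and Eq. (6) give, for an absolute constant $c_1$,

$$c_1(T+n)\ge\log_2|\det M|\ge\frac N2\log_2\frac{h+1}{16e^5}.$$

For sufficiently large $\kappa_0$, this implies $T\ge c\,n\log\log\kappa$.

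*Part (b).* Place one probe next to each data point, shifted by $2^{-h-2}$ in both coordinates. In a monotone circuit with $S$ gates, set all $\mu_z$ and all padding variables to $1$. The remaining monomials are the $\nu(A_i\cap B_j)$ without padding items.

Give weight $-1$ to the items $k_1,k_3$, weight $+1$ to $k_2,k_4$, and weight $0$ to data items. If $A_i\cap B_j$ contains $k_4$, it contains all four items of probe $k$. Hence probe $k$ contributes positive weight only if the intersection contains $k_2$ but neither $k_1$ nor $k_3$. This happens exactly when $i$ and $j$ are the two positions of $k_2$, and then all other probes contribute zero.

The monomials of maximal weight are therefore the $N$ monomials $\nu(H_k)$. Here $H_k$ consists of $k_2$ and the items of all points that are smaller than probe $k$ in both coordinates.

At every addition whose arguments have different maximal weights, discard the lighter argument. The resulting circuit computes a positive combination of the $\nu(H_k)$. Their exponent vectors are linearly independent, because their restriction to the items $k_2$, ordered along $\mathbf r_1$, is triangular with unit diagonal. By Lemma 6, at most $S+N$ multiplications compute all $\nu(H_k)$.

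After deleting unused nodes and multiplications by $1$, each node of this multiplication circuit represents a nonempty set of items. Define its *corner* as the coordinatewise maximum of the corresponding points. Corners do not decrease along wires, and the corner of $H_k$ is probe $k$.

Within one copy, fix a dyadic interval $J$ of length $2^{-l}$ on the second axis, where $0\le l<h$. In order of first coordinate, the $2^{h-l}$ data points with second coordinate in $J$ alternate between its lower and upper half. Group them into consecutive pairs $(z,z')$, with $z$ in the lower half. The probe $k$ next to $z'$ lies in the upper half, and $z\in H_k$.

A path from $\nu_z$ to $\nu(H_k)$ must contain a wire along which the second coordinate of the corner passes from the lower to the upper half of $J$. Assign this wire to $(J,z,z')$. The wire determines $J$ as the smallest dyadic interval that contains both second coordinates. It also determines the pair: the first coordinate of the corner at its tail lies between those of $z$ and $k$, and these ranges are disjoint for different pairs belonging to $J$.

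There are $hN/2$ triples $(J,z,z')$ and at most $2(S+N)$ wires. Thus $S\ge(h/4-1)N$, which proves (b). $\square$

## 5 Related work

The distribution (1) and the quadratic algorithm for it are due to Sawade et al. (2013). Later work has concentrated on the statistical design. Schnabel et al. (2016) derive document-level sampling distributions for comparing rankings under linearly decomposable measures, a class that includes DCG but not ERR. Zrnic and Candès (2024) and Angelopoulos et al. (2025) combine active sampling with model predictions used as control variates. Divekar (2026) applies prediction-powered inference to ranking measures under independent labels, and computes expectations by enumerating the label vectors of the top results. When $\mathbb E[\delta|x]$ serves as a control variate, the optimal design depends on $\operatorname{Var}[\delta|x]$. Our algorithms compute this quantity within the same bounds.

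The closest algorithmic work is in geometry. Yıldız et al. (2011) maintain the expected volume of a union of random boxes. Staals and Tsirogiannis (2016) compute the expected bounding-box area of a random planar point set in time $O(n\log n)$, by sweeping with a tree of products. Theorem 1 applies this technique to Eq. (3) and combines it with the theorem of Cole (2000). Equation (4) is an instance of the orthogonal decomposition of Hoeffding (1948). Linear-time approximation is known for counting inversions (Chan and Pătraşcu 2010). In our problem the terms carry multiplicative weights of unbounded range, and Lemma 2 is what allows a small grid.

Chazelle (1997) proved that offline orthogonal range searching needs $\Omega(n\log\log n)$ additions and subtractions. We include a short proof of the determinant bound that we need, using the method of Roth (1954). Combining the degree bound with differentiation is the method of Baur and Strassen (1983). The new step in Theorem 3(a) is the probe construction, which recovers $N$ dominance products from the derivatives of one ERR variance. For Theorem 3(b), passing to monomials of extreme weight follows Jerrum and Snir (1982), and Lemma 6 is in the tradition of Schnorr (1976). The final count is the bit-reversal argument known from search trees (Wilber 1989) and semigroup partial sums (Hampapuram and Fredman 1998).

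## 6 Conclusions

Comparison under ERR was the only one of the four active evaluation problems of Sawade et al. (2013) with a superlinear time bound. We reduced its cost per query from $O(|\mathcal Y|n^2)$ to $O(|\mathcal Y|n+n\log n)$, and proved that no exact algebraic algorithm achieves linear time. Linear time does suffice for weights with vanishing relative error, and for the preprocessing needed to sample exactly.

The bounds match for monotone circuits. For unrestricted algebraic algorithms, the gap between $n\log\log n$ and $n\log n$ remains open. All results count exact real operations; we have not studied rounding errors or measured running times.

## Appendix

*Proof of Lemma 1* Write $X_z=\mu_z(1+\xi_z)$. The $\xi_z$ are independent, with mean zero and variance $\rho_z$. Expanding Eq. (2) gives

$$F_1=\sum_S\xi(S)\sum_{i:\,S\subseteq A_i}a_i\mu(A_i).$$

For $S\ne\emptyset$ the inner sum equals $\min_{z\in S}t_z$, because the $A_i$ are nested. The same holds for $F_2$ with $u$ in place of $t$. The products $\xi(S)$ are orthogonal with second moments $\rho(S)$, so

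$$V=\sum_{S\ne\emptyset}\rho(S)\Big(\min_St-\min_Su\Big)^2.$$

Splitting by the sign of the difference gives $V=V_++V_-$.

Only subsets of $\mathbf r_1$ contribute to $V_+$. If $k$ is the $\prec$-least element of such a set $S$, telescoping gives

$$\Big(\min_St-u_k\Big)_+^2=\sum_{i\ge\max S}\varphi_i(u_k).$$

For fixed $k\le i$, the sets $S\subseteq\{1,\dots,i\}$ with $\prec$-least element $k$ have total weight

$$\rho_k\prod_{l\le i,\ l\succ k}(1+\rho_l)=G_i\pi_kQ_{ik}.$$

Exchanging the order of summation proves Eq. (5). $\square$

*Proof of Lemma 2* Every mass is less than one, so $W_I\le\tau+1$. If $W_I<\tau$, then $I=n_1$ and nothing is omitted. Otherwise let $m$ be the first index with $W_m\ge1$. Then $W_m<2$ and $m<I$.

Let $k$ be displaced. In Eq. (4), the subsets of $\mathbf r_1$ with largest position $k$ have total weight $\rho_kG_{k-1}=\pi_kG_k$. Each of them satisfies $\min_St-\min_Su\ge t_k-t_{k+1}=a_k\mu(A_k)$. Using $G_k\mu(A_k)^2=\nu(A_k)$ and $a_k\ge1/(2n^2)$, we obtain

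$$V_+\ge\sum_{k\le m}\omega_k\,a_k^2\,\nu(A_k)\ge\frac{\nu(A_m)}{4n^4}.\tag{7}$$

For the omitted terms, note that $\sum_{k\le i}\pi_kQ_{ik}=1-\prod_{l\le i}(1-\pi_l)\le1$. Also $\varphi_i(u_k)\le t_i^2$ and $t_i\le\mu(A_i)\sum_{l\ge i}a_l=\mu(A_i)/i$. Hence $V_i\le\nu(A_i)/i^2$, and $\sum_{i>I}V_i\le\nu(A_I)$.

Finally, $X_l\in(0,1]$ implies $\nu_l\le\mu_l$. Thus $\nu_l\le\mu_l^2/\nu_l=1-\pi_l\le e^{-\omega_l}$. Together with Eq. (7),

$$\nu(A_I)\le\nu(A_m)\,e^{-(\tau-2)}\le\frac{\gamma\,\nu(A_m)}{4n^4}\le\gamma V_+.\qquad\square$$

*Proof of Lemma 3* For a uniform random probe in the unit square, let $\mathbf m\in\{0,1\}^N$ indicate the data points it dominates, and let $\Gamma=\mathbb E[\mathbf m\mathbf m^\top]$. For $N$ independent probes, expanding the determinant gives $\mathbb E[(\det M)^2]=N!\det\Gamma$.

For a dyadic interval $J$, let $\psi_J$ equal $-1$ on its lower half, $+1$ on its upper half, and $0$ elsewhere. Then $\int_a^1\psi_J$ is the distance from $a$ to the nearest endpoint of $J$ if $a\in J$, and is zero otherwise.

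Consider the dyadic rectangles $J\times J'$ with $|J|=2^{-l}$ and $|J'|=2^{l-h}$, for $0\le l\le h$. The functions $\sqrt N\,\psi_J\otimes\psi_{J'}$ are orthonormal. Each rectangle contains exactly one data point $z$, since $J$ fixes its first $l$ binary digits and $J'$ fixes the others. Let $d_{zl}$ and $d'_{zl}$ be the distances of its coordinates to the nearest endpoints of $J$ and $J'$, divided by $|J|$ and $|J'|$.

For $\mathbf v\in\mathbb R^N$, regard $\mathbf v^\top\mathbf m$ as a function of the probe. Its coefficient for this rectangle is $v_zd_{zl}d'_{zl}/\sqrt N$. Bessel's inequality gives

$$\mathbf v^\top\Gamma\mathbf v\ge\frac1N\sum_zg_zv_z^2,\qquad g_z=\sum_{l=0}^h(d_{zl}d'_{zl})^2 .$$

It follows that $\det\Gamma\ge N^{-N}\prod_zg_z$.

For fixed $l$, the relative position of $z$ in $J$ runs uniformly over the midpoints of $2^{h-l}$ equal cells of $[0,1]$. The function $\ln\min(a,1-a)$ is concave, so its mean over these midpoints is at least its integral, $-\ln(2e)$. The mean of $\ln d_{zl}$ over $z$ is thus at least $-\ln(2e)$, and likewise for $d'_{zl}$.

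Applying the inequality of arithmetic and geometric means to each $g_z$ yields $\prod_zg_z\ge\big((h+1)/(2e)^4\big)^N$. With $N!\ge(N/e)^N$ we obtain $\mathbb E[(\det M)^2]\ge\big((h+1)/(16e^5)\big)^N$. Coordinates are almost surely distinct, so suitable probes exist. $\square$

*Proof of Lemma 4* Let the block of probe $k$ begin at positions $i_0$ and $j_0$ of the two lists. Let $z$ be one of its four items, at positions $i$ and $j$. Since $C$ is affine in $s_z$, its derivative is the difference between its values at $s_z=1$ and $s_z=0$.

At $\mathbf s''=\mathbf 0$ every probe item has $X=1$. Changing $X_z$ to $1-\eta$ turns $F_1$ into

$$F_1-\eta\sum_{l\ge i}a_lX(A_l)=F_1-\eta\sum_{l\ge i_0}a_lX(A_l)+\eta\Big(\frac1{i_0}-\frac1i\Big)U_k,$$

where all terms are evaluated before the change. This has the form $Z_1-\eta U_k/i$, with $Z_1$ the same for all four items. Likewise $F_2$ becomes $Z_2-\eta U_k'/j$. Consequently, at $\mathbf s''=\mathbf 0$,

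$$ij\,\frac{\partial C}{\partial s_z}=g(i,j),\qquad g(i,j)=\eta^2\,\mathbb E[U_kU'_k]+\alpha_1i+\alpha_2j+\alpha_3ij,$$

with $\alpha_1,\alpha_2,\alpha_3$ common to the four items.

The four derivatives give the values of $g$ at $(i_0,j_0)+\{(0,2),(1,1),(2,0),(3,3)\}$. These values determine any polynomial in the span of $1,i,j,ij$. Indeed, if all four vanish, the second difference along the first three points shows that the coefficient of $ij$ is zero. What remains is an affine function that vanishes at three noncollinear points.

Hence $\mathbb E[U_kU'_k]=g(0,0)/\eta^2$ is a linear combination of the four derivatives, with coefficients that depend only on $i_0,j_0,\eta$. By independence,

$$\frac{\mathbb E[U_kU'_k]}{\mathbb E[U_k]\,\mathbb E[U'_k]}=\prod_z(\nu_z/\mu_z^2)^{M_{kz}}.\qquad\square$$

*Proof of Lemma 5* We use two facts about affine varieties, where the degree of a variety is the sum of the degrees of its irreducible components (Heintz 1983). The degree of an intersection is at most the product of the degrees. The closure of a linear projection of a variety has degree at most that of the variety.

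Introduce a variable $g$ for each gate, with one of the equations $g=a\pm b$, $g=ab$, $gb=a$ or $g^2=a$. These equations define a variety in $\mathbb C^{N+S}$ of degree at most $2^S$.

At a point given by an execution of the program, the Jacobian with respect to the gate variables is triangular with nonzero diagonal. Near this point, the variety is therefore the graph of a holomorphic function of the inputs. The output coordinates of this function agree with $\Psi$ on a real ball, and hence on a complex neighborhood.

The irreducible component through this point has dimension $N$. Project it onto the inputs and outputs. The closure of the image is irreducible, has dimension at most $N$, and contains an open piece of the graph of $\Psi$. It is thus the closure of that graph, which consequently has degree at most $2^S$. Its intersection with the affine subspace on which the outputs equal $\mathbf v$ has at most $2^S$ isolated points. $\square$

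*Proof of Lemma 6* Delete all nodes that do not lead to the output. A *cofactor* of a node is a monomial obtained by following a path from the node to the output and multiplying in, at each multiplication gate, one monomial of the other argument. Since nothing cancels, any monomial of a node times any of its cofactors is a monomial of the output.

No node has both two monomials and two cofactors. Otherwise their four products would have exponent vectors with $\mathbf e_{11}+\mathbf e_{22}=\mathbf e_{12}+\mathbf e_{21}$ and $\mathbf e_{11}\notin\{\mathbf e_{12},\mathbf e_{21}\}$, contradicting linear independence.

Call a node *simple* if it has one monomial, and *compound* otherwise. Label a simple node by its monomial, and a compound node by its unique cofactor. The output has label $1$. Arguments of simple gates are simple. A compound multiplication gate has exactly one compound argument, since two would give each other two cofactors.

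The label of a simple gate is the label of an argument, or the product of the labels of both arguments. For a compound gate other than the output, choose a successor, which is also compound. If the successor is an addition, the two labels are equal. If it is a multiplication, the label of the gate is that of the successor times that of its other, simple, argument. Computing simple labels forwards and then compound labels backwards takes at most $S$ multiplications.

Now fix a monomial of the output, and walk backwards from the output through compound nodes. We maintain that the fixed monomial equals the label of the current node times one of that node's monomials. At a multiplication, move to the compound argument. At an addition, move to an argument that contains the current monomial, and stop if that argument is simple. The walk stops because inputs are simple. The fixed monomial is then the product of two labels, which costs one further multiplication. $\square$
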